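# Asymptotic normality of the least sum of squares of trimmed residuals estimator beyond the root-n rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least sum of squares of trimmed (LST) residuals estimator keeps the residuals that lie within $\alpha$ median absolute deviations of their median. Zuo (2022) asserted its root-$n$ asymptotic normality by an argument that treats the retained set as fixed. We account for the variation of this set and obtain a normal limit of a different kind.

Let $\alpha=1+\delta_n$, where $n\delta_n$ exceeds a fixed power of $\log n$ and $\delta_n=o(n^{-1/3})$. Then the slope is asymptotically normal, with an explicit covariance, on the scale $\{\delta_n/(n\log(1/(n\delta_n^3)))\}^{1/4}$. It is also asymptotically independent of every linear statistic. The upper end of the range is sharp: when $n^{1/3}\delta_n$ has a positive finite limit, the limit law is not normal. No moments of the errors are required.

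**Key words and phrases:** trimmed residuals, robust regression, asymptotic normality, extreme values, Poisson approximation.

**Running title:** Normality of the LST beyond the root-n rate

## 1 Introduction

Let $(x_i',y_i)'$, $i=1,\dots,n$, be independent observations from the linear model
$$y=a_0+x'b_0+e=w'\beta_0+e,$$
where $w=(1,x')'$, $\beta_0=(a_0,b_0')'\in\mathbb R^p$, and $d=p-1\ge1$ is fixed.

One bad observation can ruin the least squares (LS) estimator. The least trimmed squares (LTS) estimator of Rousseeuw (1984) avoids this by summing a fixed number of the smallest squared residuals, and it is root-$n$ asymptotically normal (Víšek (2006)). The LST of Zuo and Zuo (2023) instead keeps the residuals within $\alpha\ge1$ median absolute deviations (MADs) of their median. The number of residuals kept then varies with the candidate parameter.

Theorem 3.2 of Zuo (2022), which reappears in Zuo and Zuo (2023), asserts a root-$n$ normal limit for each fixed $\alpha$. Its proof differentiates the criterion with the trimming indicator held constant, and its conclusion is incorrect. For normal errors and the default $\alpha=1$ it gives about $0.285$ times the covariance of the LS (Theorem 4.1 there). Hájek's convolution theorem excludes this for an equivariant estimator; see also Remark 2.1. An improvement must therefore replace the statement as well as the proof.

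We show that the LST is asymptotically normal over a wide range of trimming constants $\alpha=1+\delta_n$ in which it is not even root-$n$ consistent. Let $f$ be the error density, $\sigma$ its MAD, $D=\frac12-2\sigma f(\sigma)$ and $\Sigma=\operatorname{Cov}(x)$. Theorem 3.1 states that the LST slope $\hat b$ satisfies
$$\frac{\hat b-b_0}{\tau_n}\xrightarrow{d}\mathcal N(0,\Sigma^{-1}),\qquad 
\tau_n^2=\frac{\sigma^2}{D}\left\{\frac{\sigma f(\sigma)\,\delta_n}{d\,n\log\big(1/(n\delta_n^3)\big)}\right\}^{1/2},\tag{1}$$
whenever $(\log n)^{A_0}/n\le\delta_n=o(n^{-1/3})$, where $A_0$ is an absolute constant. Theorem 3.2 shows that $o(n^{-1/3})$ cannot be replaced by $O(n^{-1/3})$.

**Example 1.1** Take standard normal errors and $\alpha=1+n^{-\vartheta}$ with $1/3<\vartheta<1$. Then
$$\tau_n^2\approx\frac{2.95\,n^{-(1+\vartheta)/2}}{\sqrt{d(3\vartheta-1)\log n}}.$$
Thus every rate exponent strictly between $1/3$ and $1/2$ occurs, always with a normal limit. ∎

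The limit does not come from averaging. Near $b_0$, the criterion is a parabola plus a multiple of the number of retained observations. That number behaves like a stationary random field with many deep, nearly independent troughs. Their depths have an exponential tail, so the parabola selects a trough with Gaussian probability weights.

Least squares after residual-based deletion, including with varying cut-offs, is studied at the root-$n$ rate by Johansen and Nielsen (2016) and Jiao and Nielsen (2017). Kim and Pollard (1990) treat discontinuous criteria at the cube-root rate, and Theorem 3.2 uses their approach. The behavior of a stationary field plus a flat parabola is known from Burgers turbulence (Kida (1979); Molchanov, Surgailis and Woyczyński (1995)). We also borrow the double-sum idea of Pickands (1969) and the logit rule for competing extremes (McFadden (1974)). To our knowledge, (1) is new. The main work is to separate the counting field from the median and MAD, which are computed from the same data and move with the parameter.

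Section 2 defines the estimator and expands its criterion. Section 3 proves the limit theorems. Section 4 gives confidence regions, and Section 5 concludes.

## 2 The LST and its preliminary properties

### 2.1 Depth trimming and LST

For a slope $b$, put $u_i(b)=y_i-x_i'b$, and let $m(b)$ and $s(b)$ be the median and MAD of these $n$ numbers. The retained set does not depend on the intercept. Define
$$I(b)=\{i:|u_i(b)-m(b)|\le\alpha s(b)\},\qquad N(b)=|I(b)|,\qquad S(a,b)=\sum_{i\in I(b)}(u_i(b)-a)^2 .$$
Since $S$ is discontinuous, its infimum need not be attained. An *LST estimator* is any measurable $\hat\beta=(\hat a,\hat b')'$ with $S(\hat\beta)\le\inf_{\mathbb R^p}S+o_p(1)$.

We assume the following throughout.

**(A1)** $x$ is independent of $e$, and $E\exp(c|x|)<\infty$ for some $c>0$. The variables $v'x$, $|v|=1$, have densities with a common bound.

**(A2)** $e$ has an even density $f$ that is strictly decreasing on $(0,\infty)$ and has bounded first and second derivatives.

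These conditions allow any nonsingular normal design, and normal, logistic, Student or Cauchy errors. They imply $D>0$. After reparametrizing $S$, we may assume in all proofs that $\beta_0=0$, $Ex=0$ and $\Sigma=I$.

We always take $\delta=\delta_n=\alpha-1=O(n^{-1/3})$, and write
$$\eta=\delta\sigma,\qquad \lambda=nP(\sigma<|e|\le\alpha\sigma),\qquad R=(1+\lambda)^{1/4}n^{-1/2}\log n,\qquad \rho=\alpha s(0).$$
The letters $c,C$ denote positive constants. The symbol $\tilde O$ hides a power of $\log n$ whose exponent is absolute. Thus
$$\lambda=2nf(\sigma)\eta\,(1+O(\eta)),\qquad \lambda n^{-1/2}=O(\lambda^{1/4}),\qquad R=\tilde O(n^{-1/3}).$$

A bound holds *with overwhelming probability* (w.o.p.) if, for each $A$, it holds outside an event of probability $O(n^{-A})$, with constants depending on $A$. By (A1), w.o.p. $\max_i|x_i|\le C\log n$. Discarding $\{|x|>C\log n\}$ changes the expectations below by $O(n^{-A})$, and we do so when convenient.

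### 2.2 Two inequalities

Let $P$ be the law of $(x,e)$, and let $\#B$ be the number of observations in a set $B$. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) gives, w.o.p. and uniformly over any fixed VC class,
$$|\#B-nP(B)|\le C\big(\sqrt{nP(B)\log n}+\log n\big).\tag{2}$$
We apply it to sets defined by a bounded number of polynomial inequalities of bounded degree. If $|g|\le M$ and the level sets of $g$ are of this form, integrating (2) gives
$$\Big|\sum_i g(x_i,e_i)-nEg\Big|\le C\sqrt{n\log n}\int_0^MP(|g|>z)^{1/2}dz+CM\log n.\tag{3}$$

Next, let $\Pi$ be a Poisson process, and consider a VC class of subsets of a set of total intensity $\mu$. For $z\ge1$,
$$\Pr\Big(\sup_B|\Pi(B)-E\Pi(B)|>C(\sqrt{\mu z}+z)\Big)\le e^{-z},\tag{4}$$
where $C$ depends only on the VC dimension. Indeed, given the number $\nu$ of points, the supremum of the conditionally centered counts has mean at most $C\sqrt\nu$ (van der Vaart and Wellner (1996), Theorem 2.14.1). The bounded differences inequality and the Poisson tail bound for $\nu$ then give (4).

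### 2.3 Localization and expansion

**Lemma 2.1** W.o.p. the following hold uniformly.

(i) For $|b|\le c$,
$$|m(b)|+|s(b)-\sigma|\le C\big(|b|^2+\sqrt{\log n/n}\big),$$
$$|N(b)-n/2-\lambda|\le C\big(\lambda|b|^2+\sqrt{\lambda\log n}+\log n\big).$$

(ii) For $|b_1|,|b_2|\le2R$,
$$|m(b_1)-m(b_2)|+|s(b_1)-s(b_2)|=\tilde O\big(\sqrt{|b_1-b_2|/n}+1/n\big).$$

The bounds on $m$ and $s$ remain valid if lower medians are used at any of the points.

**Proof:** Almost surely no nonvertical hyperplane contains more than $p$ observations. Hence, with either kind of median, each of the sets $\{e-x'b\le m(b)\}$ and $\{|e-x'b-m(b)|\le s(b)\}$ contains $n/2+O(1)$ observations.

Since $Ex=0$ and $f'$ is bounded, the gradient of $P(e-x'b\le z)$ in $b$ is $O(|b|)$, uniformly in $z$. The first bound in (i) now follows from (2) and the positivity of $f$.

Moreover,
$$N(b)=n/2+\#\{s(b)<|e-x'b-m(b)|\le\alpha s(b)\}+O(1).\tag{5}$$
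We have $f(u+z)+f(u-z)=2f(u)+O(z^2)$. Therefore, for $s$ near $\sigma$ and $s^+\in\{\alpha s,\ s+\eta\}$,
$$nP(s<|e-x'b-m|\le s^+)=\lambda\{1+O(|b|^2+m^2+|s-\sigma|)\}.\tag{6}$$
Together with (2), this proves the second bound.

For (ii), let $\Delta=|b_1-b_2|$ and $z=|m(b_1)-m(b_2)|$. The two median half-spaces have a symmetric difference of probability $O(\Delta+z)$, and their counts differ by $O(1)$. Their probabilities differ by at least $cz-CR\Delta$. Applying (2) to the two set differences gives
$$cz\le CR\Delta+\tilde O\big(\sqrt{(\Delta+z)/n}+1/n\big).$$
Since $R\Delta=\tilde O(\sqrt{\Delta/n})$, the bound for $m$ follows.

The same argument applies to the two MAD slabs with $z_1=|s(b_1)-s(b_2)|$. Their symmetric difference has probability $O(\Delta+z+z_1)$, and their probabilities differ by at least $cz_1-C(R\Delta+z)$. ∎

Put $\psi_r(u)=u\mathbb 1(|u|\le r)$ and, for $\theta\in\mathbb R^p$,
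$$G(\theta,r)=\sum_i\min\{(e_i-w_i'\theta)^2,r^2\},\qquad \Psi(\theta,r)=\sum_iw_i\psi_r(e_i-w_i'\theta).$$
Then
$$G(\theta,r)-G(0,r)=-2\int_0^1\theta'\Psi(z\theta,r)\,dz.\tag{7}$$
Also $E\Psi(\theta,r)=nE[w\,g_r(w'\theta)]$, where
$$g_r(z)=\int_0^ru\{f(u+z)-f(u-z)\}\,du.$$
For $r$ near $\sigma$, the function $g_r$ is odd, is negative on $(0,\infty)$, and has a bounded second derivative. Moreover $g_r'(0)=-D+O(|r-\sigma|)$.

**Lemma 2.2** $|\hat\beta|=o_p(R)$.

**Proof:** The properties of $g_r$ give, for $r$ near $\sigma$,
$$E\{G(\theta,r)-G(0,r)\}\ge cnE\min\{(w'\theta)^2,1\}\ge c_1n\min\{|\theta|^2,1\}.$$
By (3), both $G$ and $\Psi$ are w.o.p. uniformly within $C\sqrt{n\log n}$ of their means. By (7), the centered version of $G(\theta,r)-G(0,r)$ is therefore at most $C\sqrt{n\log n}\min\{|\theta|,1\}$ in absolute value.

Every $\beta=(a,b')'$ satisfies
$$S(\beta)\ge G(\beta,\rho)-(n-N(b))\rho^2,$$
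with equality at $\beta^*=(m(0),0')'$. Also $G(\beta^*,\rho)-G(0,\rho)\le C\log n$ w.o.p. Hence
$$G(\hat\beta,\rho)-G(0,\rho)\le\rho^2\{N(0)-N(\hat b)\}+C\log n+o_p(1).$$

Let $\Delta=\min\{|\hat\beta|,1\}$. Use Lemma 2.1(i) if $|\hat b|\le c$, and $N(\hat b)\ge n/2$ otherwise. With probability tending to one,
$$c_1n\Delta^2\le C\big(\Delta\sqrt{n\log n}+\lambda\Delta^2+\sqrt{\lambda\log n}+\log n\big).$$
As $\lambda=o(n)$, this gives $\Delta\le C(1+\lambda)^{1/4}\sqrt{\log n/n}=o(R)$. ∎

Write $\Psi(0,\sigma)=(\Psi_0,\Psi_1')'$ with $\Psi_0$ scalar, and let $a(b)$ minimize $S(\cdot,b)$.

**Lemma 2.3** There is a random variable $S_0$, not depending on $b$, such that w.o.p., uniformly in $|b|\le R$,
$$a(b)=2\Psi_0/n+4\sigma f(\sigma)m(0)+\tilde O(n^{-2/3}),$$
$$S(a(b),b)=S_0+\rho^2N(b)+nD|b|^2-2b'\Psi_1+\tilde O(Rn^{1/3}).$$

**Proof:** Let $|\theta|\le2R$ and $|r-\sigma|\le Cn^{-1/3}$. The function $w\{\psi_r(e-w'\theta)-\psi_\sigma(e)\}$ has mean $-D\theta+\tilde O(n^{-2/3})$. It is $\tilde O(1)$ everywhere, and it is $\tilde O(n^{-1/3})$ outside a set of probability $\tilde O(n^{-1/3})$. So (3) gives
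$$\Psi(\theta,r)=\Psi(0,\sigma)-nD\theta+\tilde O(n^{1/3}),\qquad \Psi(0,\sigma)=\tilde O(\sqrt n).\tag{8}$$

Take $\theta=(m(b),b')'$ and $r=\alpha s(b)$, and let $M$ be the first coordinate of $\Psi(\theta,r)$. We have the exact identities
$$a(b)=m(b)+\frac M{N(b)},\qquad S(a(b),b)=G(\theta,r)-(n-N(b))r^2-\frac{M^2}{N(b)}.$$
By Lemma 2.1, $m(b)-m(0)$ and $r-\rho$ are $\tilde O(n^{-2/3})$, and $N(b)=n/2+O(n^{2/3})$. By (8), $M=\Psi_0-nDm(0)+\tilde O(n^{1/3})$. This proves the first assertion. It also shows that $M^2/N(b)$ is constant in $b$ up to $\tilde O(n^{-1/6})$.

Now hold $\theta$ and $N(b)$ fixed, and move $r$ to $\rho$ in $G(\theta,r)-(n-N(b))r^2$. The derivative with respect to $r^2$ is bounded by the number of deviations $|u_i(b)-m(b)|$ between $\alpha s(b)$ and $\rho$. By (2) this number is $\tilde O(n^{1/3})$, so the change is $\tilde O(n^{-1/3})$.

Finally, (7) and (8) give
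$$G(\theta,\rho)=G(0,\rho)-2\theta'\Psi(0,\sigma)+nD|\theta|^2+\tilde O(Rn^{1/3}).$$
Replacing $m(b)$ by $m(0)$ on the right costs $\tilde O(n^{-1/6})$, and $n^{-1/6}\le Rn^{1/3}$. ∎

We record two consequences. First, $\hat a=a(\hat b)+o_p(n^{-1/2})$. The Bahadur representation of the median (van der Vaart (1998), Corollary 21.5) then gives
$$\sqrt n\,\hat a=\frac1{\sqrt n}\sum_i\phi(e_i)+o_p(1),\qquad \phi(e)=2\psi_\sigma(e)+\frac{2\sigma f(\sigma)}{f(0)}\operatorname{sgn}(e).\tag{9}$$

Second, suppose $\lambda\ge1$. Then $b'\Psi_1=\tilde O(\lambda^{1/4})$ and $(\rho^2-\sigma^2)(N(b)-n/2-\lambda)=\tilde O(1)$. Hence w.o.p., uniformly in $|b|\le R$,
$$S(a(b),b)=S_1+\sigma^2N(b)+nD|b|^2+\tilde O(\lambda^{1/4}),\tag{10}$$
where $S_1$ does not depend on $b$.

**Remark 2.1** For comparison, let $\alpha=1$. Almost surely $N$ takes its smallest possible value $\lceil n/2\rceil$ at every rational $b$. Lemmas 2.2 and 2.3 then give $\hat b=\Psi_1/(nD)+o_p(n^{-1/2})$, the familiar expansion of the half-sample LTS slope. For normal errors its covariance is $1/D\approx14.0$ times that of the LS, rather than $0.285$ times. ∎

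## 3 Asymptotic normality of the LST

Our condition on the trimming constant is

**(A3)** $(\log n)^{A_0}/n\le\delta=o(n^{-1/3})$.

Here $A_0>12$ is an absolute constant, chosen so large that every $\tilde O(\lambda^{1/3})$ term below is $o(\sqrt\lambda/\log^2n)$. Under (A3), put
$$L=\frac d4\log\frac1{n\delta^3},\qquad \gamma=\sqrt{\frac{2L}\lambda},\qquad \tau^2=\frac{\sigma^2}{2nD\gamma},\qquad \ell=\eta L^{-1/4},\qquad \varepsilon_n=(\ell/\tau)^d.$$
Direct substitution gives
$$L\to\infty,\qquad L\le C\log n,\qquad \gamma\to0,\qquad \tau/\tau_n\to1,\qquad \tau=o(R),\qquad \varepsilon_n\asymp e^{-L}.$$

### 3.1 A Poisson model for the number of retained observations

Let $\tilde P$ be the law of $x$ multiplied by an independent fair sign. Let $\Pi$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $(\lambda/\eta)\tilde P(dx)\,dz$, and set
$$Y(u)=\Pi\{(x,z):0<z-x'u\le\eta\}.$$
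The field $Y$ is stationary and has Poisson$(\lambda)$ marginals.

Fix a finite partition $\mathcal P$ of the $(x,e)$-space into boxes, none having a face in $\{e=\pm\sigma\}$. Let $U_n$ be the vector of sample counts in these boxes. The couplings below are built on an enlarged probability space, and their bounds are uniform in the points $b_j$.

**Lemma 3.1**

(i) Suppose that (A3) holds and $\varrho=2\eta L^{12}$, or that $\lambda>\sqrt n$ and $\varrho=R$. For $|b_1|\le R$, there is a copy $Y_1$ of $Y$ such that w.o.p.
$$\sup_{|u|\le\varrho}|N(b_1+u)-n/2-Y_1(u)|=\tilde O(\lambda^{1/3}).$$

(ii) Suppose that (A3) holds, and fix $q$ and $A$. Let $b_1,\dots,b_q$ have norms at most $R$ and mutual distances at least $\eta L^{12}$. There are copies $Y_1,\dots,Y_q$ of $Y$, independent of one another and of $U_n$, such that
$$\max_j\sup_{|u|\le\eta}|N(b_j+u)-n/2-Y_j(u)|\le\sqrt\lambda/L$$
outside an event of probability $O(e^{-AL})$.

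Under (A3), both errors are $o(1/\gamma)$.

**Proof:** Take $q=1$ in (i) and $\varrho=\eta$ in (ii). For large $n$, $\eta\le\varrho\le R$.

*Step 1: freezing the thresholds.* Define the anchor $b_j^\circ$ to be $b_j$ if $\lambda\le\sqrt n$, and $0$ otherwise. Let $m_j,s_j$ be the median and MAD at $b_j^\circ$, computed with lower medians. Put
$$T_j(u)=\{s_j<|e-x'(b_j+u)-m_j|\le s_j+\eta\}.$$
By (6), the probabilities of this band and of the band in (5) at $b=b_j+u$, multiplied by $n$, are both
$$\lambda+\tilde O(\lambda^{1/4}).\tag{11}$$
By Lemma 2.1, $n$ times the probability of their symmetric difference is
$$\tilde O\Big(\sqrt{n|b_j+u-b_j^\circ|}+1+\lambda n^{-1/2}\Big)=\tilde O(\lambda^{2/3}).$$
Here the square root is $\tilde O(\lambda^{1/2})$ if $\lambda\le\sqrt n$, and $\tilde O(n^{1/3})$ otherwise. Applying (2) to the two set differences, we get w.o.p., uniformly in $|u|\le\varrho$,
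$$N(b_j+u)=n/2+\#T_j(u)+\tilde O(\lambda^{1/3}).$$

All the sets $T_j(u)$ lie in the window
$$W_j=\{-|x|\varrho\le|e-x'b_j-m_j|-s_j\le\eta+|x|\varrho\},\qquad P(W_j)\le C\varrho.$$

In case (ii), call $x$ *good* if $|x|\le L$ and the $2q$ numbers $x'b_j+m_j\pm s_j$ are pairwise at least $\eta L^6$ apart. By (A1), the second requirement fails with probability $O(L^{-6})$. Split each window into its parts over good and bad $x$. The good parts of different windows are disjoint, and
$$P(W_j^{\rm bad})\le C\eta\,E[(1+|x|)\mathbb 1(x\text{ bad})]\le C\eta L^{-5}.\tag{12}$$

*Step 2: making the points independent of the thresholds.* Call the observations that realize the $m_j$ and $s_j$ *pivots*. There are at most $2q$ of them. The partition $\mathcal P$ and the hyperplanes $e-x'b_j^\circ\in\{m_j,\ m_j\pm s_j\}$ cut the space into a bounded number of cells. Let $\mathcal F$ record the indices and values of the pivots and the cell containing each other observation. Then $U_n$ is $\mathcal F$-measurable.

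Whether given observations are the pivots depends on the other observations only through their cells. Consequently, given $\mathcal F$, the other observations are independent, and the $n_B$ of them in a cell $B$ have law $P(\cdot\mid B)$.

In each cell, extend these observations to an infinite i.i.d. sequence. Keep its first $\nu_B$ terms, where the $\nu_B$ are conditionally independent Poisson$(nP(B))$ variables. Given $\mathcal F$, the resulting point set $\Xi$ is a Poisson process with intensity $nP$.

By (2) and the Poisson tail bound, w.o.p.
$$|n_B-\nu_B|\le C\big(\sqrt{nP(B)\log n}+\log n\big).$$
The added or removed points in $B$ have law $P(\cdot\mid B)$. By the binomial tail bound, the number of them in $W_j$ is w.o.p. at most
$$C\log n+C\sqrt{\log n}\sum_B\left\{\frac{nP(W_j\cap B)^2}{P(B)}\right\}^{1/2}.\tag{13}$$

Suppose first that there is only one anchor. On $|x|\le C\log n$, the window lies within $o(1)$ of $e=\pm\sigma$. Each cell meeting it with positive probability therefore has $P(B)\ge c$. So (13) is $\tilde O(1+\sqrt n\varrho)=\tilde O(\lambda^{1/4})$.

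Otherwise we are in case (ii) with $\lambda\le\sqrt n$, so $L\asymp\log n$ and $b_j^\circ=b_j$. Fix a good $x$. The section of $W_j$ over $x$ lies within $2\eta L$ of the two cuts $x'b_j+m_j\pm s_j$. Each cell meeting this section contains an interval of length $\eta L^6$ adjacent to such a cut. Integrating over $x$ gives
$$P(W_j^{\rm good}\cap B)\le CL^{-5}P(B).$$
With (12), this yields $P(W_j\cap B)^2/P(B)\le C\eta L^{-5}$. So (13) is $O(\sqrt\lambda L^{-2})$.

In both cases we may replace $\#T_j(u)$ by $\Xi(T_j(u))$.

*Step 3: independence and stationarity.* Work conditionally on $\mathcal F$. In case (ii), for each $j$ separately, replace the points of $\Xi$ in $W_j^{\rm bad}$ by a fresh Poisson process of the same intensity. The processes in the $q$ windows are now independent. By (12) and (4) with $z=AL$, their band counts change uniformly by $O(\sqrt\lambda L^{-2})$, outside probability $O(e^{-AL})$.

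In window $j$, write $v=e-x'b_j-m_j$ and apply the map
$$(x,e)\mapsto(\operatorname{sgn}(v)\,x,\ |v|-s_j).$$
On $|x|\le C\log n$, this carries $T_j(u)$ to $\{0<z-x'u\le\eta\}$. The image intensity is $1+\tilde O(n^{-1/3})$ times the intensity of $\Pi$, because $f$ is evaluated within $\tilde O(n^{-1/3})$ of $\pm\sigma$.

Couple the image process with a copy of $\Pi$ through the minimum of their intensities, independently for each $j$. Within the window, each of the two remainders has total intensity
$$\tilde O(n^{2/3}\varrho)=\tilde O(\lambda^{2/3}).$$
By (4), their centered band counts are w.o.p. uniformly $\tilde O(\lambda^{1/3})$. By (11), their means differ by $\tilde O(\lambda^{1/4})$. This gives the required bounds.

On the negligible $\mathcal F$-measurable event where some $m_j$ or $s_j$ violates Lemma 2.1(i), draw the $Y_j$ independently of everything else. Given $\mathcal F$, the $Y_j$ are then always independent copies of $Y$. Hence they are independent of $U_n$. ∎

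### 3.2 Low values of the Poisson field

Let $\mathcal C$ be the cube centered at the origin with side $\ell-\eta L^{-1/2}$. Put $X=\min_{\mathcal C}Y$ and $H(k)=\Pr(X\le k)$.

**Lemma 3.2** Under (A3), there are integers $k_n$ with the following properties for large $n$.

(i) $H(k_n+z/\gamma)=\varepsilon_n(e^z+o(1))$, uniformly for bounded $z$.

(ii) $H(k_n-z/\gamma)\le\varepsilon_ne^{-z/2}$ for $0\le z\le R^2/\tau^2$.

(iii) Fix $z$, and take two translates of $\mathcal C$ at distance at least $\eta L^{-1/2}$. The probability that the minima of $Y$ on both are at most $k_n+z/\gamma$ is at most $C\varepsilon_ne^{-c\sqrt L}$.

**Proof:** Let $k$ be an integer for which $y=\lambda-k$ lies in $[\sqrt\lambda L^{1/4},\lambda^{2/3}]$. Apply Stirling's formula to the $\lfloor\lambda/y\rfloor$ Poisson probabilities just below $k$. This gives
$$H(k)\ge\Pr(Y(0)\le k)\ge c\,\frac{\sqrt\lambda}{y}\,e^{-y^2/(2\lambda)}.\tag{14}$$
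Hence $J:=\log(1/H(k))\le(1+o(1))y^2/(2\lambda)$.

Write $X=X_0+X_1$, where $X_0$ counts the points lying in the band for every $u\in\mathcal C$. The two terms are independent. The points lying in some but not all of these bands occupy a set of intensity $\mu\le C\lambda\ell/\eta=o(\lambda)$. So $X_0$ is Poisson with mean $\lambda_0\sim\lambda$.

The Poisson identity $E[X_0\mathbb 1(X\le k)]=\lambda_0H(k-1)$ gives
$$1-\frac{H(k-1)}{H(k)}=\frac{E[\lambda_0-X_0\mid X\le k]}{\lambda_0}.$$
We show that the conditional expectation is $(1+o(1))y$.

For $\theta>0$ we have $E\exp\{\theta(\lambda_0-X_0)\}\le\exp(\theta^2\lambda_0/2)$. Jensen's inequality therefore bounds the conditional expectation above by
$$\inf_{\theta>0}(\theta\lambda_0/2+J/\theta)=\sqrt{2\lambda_0J}\le(1+o(1))y.$$
On $\{X\le k\}$ we have $\lambda_0-X_0\ge y-(\lambda-\lambda_0-X_1)$. The variable $X_1$ is a minimum of counts that all have mean $\lambda-\lambda_0$. Integrating (4) gives
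$$E[(\lambda-\lambda_0-X_1)_+\mid X\le k]\le C\big(\sqrt{\mu(J+1)}+J+1\big)=o(y).$$
Thus, uniformly in the stated range,
$$\log H(k)-\log H(k-1)=(1+o(1))\,y/\lambda.\tag{15}$$

Let $k_n$ be the largest integer with $H(k_n)\le\varepsilon_n$. Summing (15) from $y=\sqrt\lambda L^{1/4}$, and comparing with (14), shows that
$$\lambda-k_n\sim\sqrt{2\lambda L}=\gamma\lambda.$$
Since $\gamma\to0$, (15) gives $H(k_n)\sim\varepsilon_n$ and then (i). It also gives (ii), because $R^2/(\tau^2\gamma)=O(\sqrt\lambda\log^2n)=o(\lambda^{2/3})$.

For (iii), put $k=\lfloor k_n+z/\gamma\rfloor$ and $y=\lambda-k$. Place a grid of mesh $\eta L^{-6}$ in each cube. The grids have at most $L^C$ points. Apply (4), with $L^2$ as its tail parameter, to the band differences within each grid cell. Outside probability $L^Ce^{-L^2}$, each grid minimum is within $C\sqrt\lambda L^{-2}$ of the corresponding cube minimum.

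For grid points $u,v$ in different cubes, (A1) gives
$$V:=\operatorname{Var}(Y(u)+Y(v))=4\lambda-\frac{2\lambda}\eta E\min\{|x'(u-v)|,\eta\}\le4\lambda(1-cL^{-1/2}).$$
A Poisson integral of a nonnegative function with variance $V$ falls $t$ below its mean with probability at most $e^{-t^2/(2V)}$. Hence
$$\Pr\big(Y(u)+Y(v)\le2k+C\sqrt\lambda L^{-2}\big)\le Ce^{-y^2/(2\lambda)-c\sqrt L}\le C\sqrt L\,\varepsilon_ne^{-c\sqrt L},$$
where the last step uses (14) and (i). Summing over the pairs of grid points proves (iii). ∎

### 3.3 Asymptotic normality

**Theorem 3.1** Assume (A1)–(A3). Let $\tau_n$ be as in (1), and let $v_0^2=E\phi(e)^2$ with $\phi$ as in (9). Every LST estimator satisfies
$$\begin{pmatrix}\sqrt n\,\{\hat a-a_0+(Ex)'(\hat b-b_0)\}\\[2pt] \tau_n^{-1}(\hat b-b_0)\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}v_0^2&0\\0&\Sigma^{-1}\end{pmatrix}\right).$$
Moreover, $\tau_n^{-1}(\hat b-b_0)$ is asymptotically independent of $n^{-1/2}\sum_ig(x_i,e_i)$ for every fixed square-integrable $g$ with mean zero.

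**Proof:** *Step 1: reduction to cubes.* Center a translate of $\mathcal C$ at each point of a shifted lattice $\ell\mathbb Z^d$. These cubes are at least $\eta L^{-1/2}$ apart and cover a fraction $(1-L^{-1/4})^d$ of the space. By averaging over shifts, we can choose a deterministic shift for which $\hat b$ lies in a cube with probability tending to one. By Lemma 2.2, it suffices to keep the cubes $\mathcal C_j$ whose centers satisfy $|b_j|\le R/2$. There are at most $n^d$ of them.

Put $t_j=b_j/\tau$ and
$$Z_j=\gamma\Big(\min_{\mathcal C_j}N-\frac n2-k_n\Big),\qquad V_j=\inf_{b\in\mathcal C_j}\Big\{\gamma\Big(N(b)-\frac n2-k_n\Big)+\frac{|b|^2}{2\tau^2}\Big\}.$$
Multiplying (10) by $\gamma/\sigma^2$ shows that the cube containing $\hat b$ minimizes $V_j$ up to $o_p(1)$. Since $\ell/\tau\to0$, we have, uniformly in $j$,
$$V_j=Z_j+|t_j|^2/2+o(1+|t_j|).$$

*Step 2: remote cubes.* Fix $z$. If $K$ is large and $|t_j|>K$, then $V_j\le z$ implies $Z_j\le-|t_j|^2/4-1$. Lemmas 3.1(i) and 3.2(ii) give
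$$\Pr\Big(\min_{|t_j|>K}V_j\le z\Big)\le\sum_{|t_j|>K}\varepsilon_ne^{-|t_j|^2/8}+o(1).$$
The $t_j$ lie on a lattice with cell volume $\varepsilon_n$. So the upper limit of this bound tends to zero as $K\to\infty$.

*Step 3: a Poisson limit.* Fix a box $Q\subset\mathbb R^d$ and real numbers $z_1,z_2$. Let $z(t)=z_1$ on $Q$ and $z(t)=z_2$ elsewhere. Define
$$\Lambda=\sum_{|t_j|\le K}\mathbb 1\big(Z_j\le z(t_j)-|t_j|^2/2\big),\qquad \mu_K=\int_{|t|\le K}e^{z(t)-|t|^2/2}\,dt.$$
The sum has $O(e^L)$ terms. Let $E_n$ be events determined by $U_n$, with probabilities bounded away from zero. We claim that, given $E_n$, the $q$th factorial moment of $\Lambda$ tends to $\mu_K^q$ for every $q$.

Call a tuple of cubes *separated* if its centers are pairwise at least $\eta L^{12}$ apart. Take a separated $q$-tuple, and apply Lemma 3.1(ii) with $A>q$, followed by Lemma 3.2(i). Given $E_n$, the probability that all its cubes are counted in $\Lambda$ is, uniformly,
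$$(1+o(1))\prod_j\varepsilon_ne^{z(t_j)-|t_j|^2/2}.\tag{16}$$
Each center has at most $L^C$ others within distance $\eta L^{12}$. Thus all but a vanishing fraction of tuples are separated, and their contribution tends to $\mu_K^q$.

Let $B_n$ be the event that $\Lambda$ counts some pair of distinct cubes that is not separated. The remaining tuples contribute at most $CE[\Lambda^q\mathbb 1(B_n)]$. By Lemmas 3.1(i) and 3.2(iii),
$$\Pr(B_n)\le L^Ce^{-c\sqrt L}.$$

Next, every $2q$-tuple, with repetitions allowed, contains a maximal separated subtuple. Given that subtuple, each other entry has at most $L^C$ possible values. Summing (16) without conditioning therefore gives $E\Lambda^{2q}\le L^{C_q}$.

By the Cauchy–Schwarz inequality, $E[\Lambda^q\mathbb 1(B_n)]\to0$. This proves the claim. By the method of moments,
$$\Pr(\Lambda=0\mid E_n)\to e^{-\mu_K}.$$

*Step 4: location of the minimum.* Let $\Phi_d$ be the standard normal measure on $\mathbb R^d$. Letting $K\to\infty$ and using Step 2, we obtain
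$$\Pr\Big(\min_{t_j\in Q}V_j>z_1,\ \min_{t_j\notin Q}V_j>z_2\ \Big|\ E_n\Big)\to\exp\Big[-(2\pi)^{d/2}\big\{\Phi_d(Q)e^{z_1}+\Phi_d(Q^c)e^{z_2}\big\}\Big].$$
So the exponentials of the two minima converge to independent exponential variables, with rates proportional to $\Phi_d(Q)$ and $\Phi_d(Q^c)$. These limits are almost surely unequal, and the first is smaller with probability $\Phi_d(Q)$. By Step 1 and $\ell/\tau\to0$, the conditional law of $\hat b/\tau$ given $E_n$ converges to $\mathcal N(0,I)$.

Taking $E_n$ to be the whole space proves (1). If $g$ is constant on the boxes of $\mathcal P$, then $\sum_ig(x_i,e_i)$ is a function of $U_n$, and asymptotic independence follows. As $\mathcal P$ varies, these step functions are dense in $L_2(P)$. For centered $g_1,g_2$, the normalized sums differ in $L_2$ by exactly $\|g_1-g_2\|_2$. Asymptotic independence therefore extends to every $g$ in the statement. Taking $g=\phi$ and using (9) gives the joint limit. ∎

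**Remark 3.1** Normality here is not accompanied by an influence function representation. The LST slope is asymptotically independent of every asymptotically linear estimator computed from the same sample. This includes the LST with $\alpha=1$, although the two trimming constants differ by $o(n^{-1/3})$. ∎

### 3.4 Sharpness of the range

**Theorem 3.2** Assume (A1) and (A2), and let $n^{1/3}\delta_n\sigma\to\kappa\in(0,\infty)$. Let $\mathbb G$ be the continuous, centered, stationary Gaussian field on $\mathbb R^d$ with covariance function
$$\Gamma(t)=2f(\sigma)\,E\big(\kappa-|(x-Ex)'t|\big)_+.$$
Then
$$n^{1/3}(\hat b-b_0)\xrightarrow{d}\xi:=\arg\min_t\{\sigma^2\mathbb G(t)+D\,t'\Sigma t\}.$$
For each $v\ne0$, no centering and scaling of $v'\hat b$ has a nondegenerate normal limit.

**Proof:** Apply Lemma 3.1(i) with $b_1=0$ and $\varrho=R$, and put
$$\mathbb G_n(t)=n^{-1/3}\{Y_1(n^{-1/3}t)-\lambda\}.$$
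By Lemma 2.2 and (10), $n^{1/3}\hat b$ minimizes $\sigma^2\mathbb G_n(t)+D|t|^2$ up to $o_p(1)$ on a ball whose radius $n^{1/3}R$ tends to infinity.

The central limit theorem for Poisson counts gives finite-dimensional convergence to a Gaussian field with covariance $\Gamma$. By (4), the oscillation of $\mathbb G_n$ on a cube of side $\epsilon\le1$ exceeds $C(\sqrt{\epsilon z}+zn^{-1/3})$ with probability at most $e^{-z}$. Taking $z=\epsilon^{-1/2}$ and a union bound proves asymptotic equicontinuity on compact sets. So $\mathbb G_n$ converges weakly there to the continuous field $\mathbb G$.

On any unit cube, (4) also gives
$$\Pr\big(\sup|\mathbb G_n|>C(\sqrt z+zn^{-1/3})\big)\le e^{-z}.\tag{17}$$
Comparing the criterion with its value at zero, and summing (17) over remote unit cubes, shows that $n^{1/3}\hat b$ is tight. The limiting form of (17) shows in the same way that $\xi$ exists and that
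$$\Pr(|\xi|>K)\le Ce^{-cK^4}.\tag{18}$$

A continuous Gaussian process whose increments all have positive variance almost surely has at most one minimizer (Kim and Pollard (1990), Lemma 2.6). Convergence to $\xi$ now follows from the argmax continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 3.2.2).

Fix $t_0$. By the Cameron–Martin theorem, $\mathbb G-M\Gamma(\cdot-t_0)$ has a law equivalent to that of $\mathbb G$. Since $\sup_{|t|\ge\epsilon}\Gamma(t)<\Gamma(0)$ for each $\epsilon>0$, the minimizer for this shifted field tends to $t_0$ as $M\to\infty$. Hence $\xi$ has full support.

Thus $v'\xi$ is nondegenerate, and by (18) it is not normal. The last assertion follows from the convergence of types theorem. ∎

## 4 Inference procedures

The scale $\tau_n$ depends on the error law only through $\sigma$ and $f(\sigma)$. Estimate them by
$$\hat\sigma=s(\hat b),\qquad \hat f=\frac1{2n^{4/5}}\sum_i\mathbb 1\big(|y_i-w_i'\hat\beta-\hat\sigma|\le n^{-1/5}\big).$$
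Let $\hat\tau_n^2$ be the resulting plug-in value in (1), and let $\hat\Sigma$ be the sample covariance matrix of the $x_i$.

**Theorem 4.1** Under (A1)–(A3), the region
$$\big\{b:\ (\hat b-b)'\hat\Sigma(\hat b-b)\le\hat\tau_n^2\,\chi^2_{d,1-\zeta}\big\}$$
contains $b_0$ with probability tending to $1-\zeta$, where $\chi^2_{d,1-\zeta}$ is the $(1-\zeta)$-quantile of the $\chi^2_d$ distribution.

**Proof:** Lemmas 2.1 and 2.2 give $\hat\sigma\to\sigma$ in probability. By (2) and the boundedness of $f'$,
$$\hat f=f(\sigma)+O_p\big(|\hat\beta-\beta_0|+|\hat\sigma-\sigma|+n^{-1/5}\big).$$
Hence $\hat\tau_n^2/\tau_n^2\to1$ in probability. Since $\hat\Sigma\to\Sigma$ in probability, Theorem 3.1 and Slutsky's lemma complete the proof. ∎

Inverting this region gives a test of any simple hypothesis on the slope. In contrast to the normal-theory region of Zuo (2022), it requires neither normal errors nor a known error variance.

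For $e\sim\mathcal N(0,\omega^2)$, the constants in Theorem 3.1 are
$$v_0^2\approx2.14\,\omega^2,\qquad \tau_n^2\approx2.95\,\omega^2\left\{\frac{\delta_n}{d\,n\log(1/(n\delta_n^3))}\right\}^{1/2}.$$

## 5 Concluding remarks

For the LST, asymptotic normality holds well beyond the root-$n$ rate. Under (A3) the slope is normal on the scale $\tau_n$, while the fitted value at the mean of the design keeps the root-$n$ rate. Normality of the slope is lost when $\alpha-1$ reaches the order $n^{-1/3}$.

The limit theorems do not cover $0<n(\alpha-1)<(\log n)^{A_0}$, and we have not optimized $A_0$. Nor do they cover $\alpha-1\gg n^{-1/3}$, which includes fixed $\alpha>1$, or asymmetric errors. They concern global near-minimizers of the criterion, so they need not describe the output of approximate algorithms such as that of Zuo and Zuo (2025). Finally, extreme value approximations are often slow, and we give no finite-sample bound on the coverage error in Theorem 4.1.

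## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005), "Theory of classification: a survey of some recent advances", *ESAIM Probab. Stat.*, 9, 323–375.

Jiao, X. and Nielsen, B. (2017), "Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs", in *Analytical Methods in Statistics*, Springer Proc. Math. Stat. 193, Springer, Cham.

Johansen, S. and Nielsen, B. (2016), "Asymptotic theory of outlier detection algorithms for linear time series regression models", *Scand. J. Statist.*, 43, 321–348.

Kida, S. (1979), "Asymptotic properties of Burgers turbulence", *J. Fluid Mech.*, 93, 337–377.

Kim, J. and Pollard, D. (1990), "Cube root asymptotics", *Ann. Statist.*, 18, 191–219.

McFadden, D. (1974), "Conditional logit analysis of qualitative choice behavior", in *Frontiers in Econometrics* (P. Zarembka, ed.), Academic Press, New York, 105–142.

Molchanov, S. A., Surgailis, D. and Woyczyński, W. A. (1995), "Hyperbolic asymptotics in Burgers' turbulence and extremal processes", *Comm. Math. Phys.*, 168, 209–226.

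Pickands, J. (1969), "Upcrossing probabilities for stationary Gaussian processes", *Trans. Amer. Math. Soc.*, 145, 51–73.

Rousseeuw, P. J. (1984), "Least median of squares regression", *J. Amer. Statist. Assoc.*, 79, 871–880.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Víšek, J. Á. (2006), "The least trimmed squares. Part III: Asymptotic normality", *Kybernetika*, 42, 203–224.

Zuo, Y. (2022), "Asymptotic normality of the least sum of squares of trimmed residuals estimator", arXiv:2204.00700.

Zuo, Y. and Zuo, H. (2023), "Least sum of squares of trimmed residuals regression", *Electron. J. Statist.*, 17, 2416–2446.

Zuo, Y. and Zuo, H. (2025), "On the super-efficiency and robustness of the least squares of depth-trimmed regression estimator", arXiv:2501.14791.
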